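# An adaptive inertial half-space method for minimum-norm solutions of nonresonant weak Minty variational inequalities, including the critical parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Li proved that an inertial subgradient extragradient method converges strongly to the minimum-norm solution of a variational inequality whose operator $Q$ is pseudomonotone, Lipschitz continuous and sequentially weakly continuous. We obtain this conclusion, with a new method, for a larger class. We assume that $Q$ is uniformly continuous, that $I+\rho Q$ is monotone, that all solutions satisfy the weak Minty inequality with the same $\rho$, and that a nonresonance condition and a demiclosedness condition hold. The method needs only an upper bound for $\rho$. For $L$-Lipschitz operators the class includes the critical value $\rho L=1$. At that value, given $\rho$ and a bound $D$ on the norm of a solution, residual $\varepsilon$ is reached after $\widetilde O(\Lambda^2L^2D^2/\varepsilon^2)$ evaluations, where $\Lambda$ is the nonresonance constant. A lower bound for deterministic methods matches this up to logarithmic factors.

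*2020 Mathematics Subject Classification.* 47J20, 47J25, 90C60.

*Key words and phrases.* Variational inequality, weak Minty condition, inertial method, minimum-norm solution, oracle complexity.

## 1. Introduction and preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal C\subset\mathcal H$ is nonempty, closed and convex, with metric projection $Proj_{\mathcal C}$ and normal cone $N_{\mathcal C}$. An operator $Q:\mathcal H\to\mathcal H$ is called:

1. *pseudomonotone* if $\langle Qx,y-x\rangle\ge0$ implies $\langle Qy,y-x\rangle\ge0$;
2. *$\sigma$-hypomonotone on $\mathcal C$* if $\langle Qx-Qy,x-y\rangle\ge-\sigma\|x-y\|^2$ for $x,y\in\mathcal C$;
3. *sequentially weakly continuous* if $x_n\rightharpoonup x$ implies $Qx_n\rightharpoonup Qx$.

Every $L$-Lipschitz operator is $L$-hypomonotone. We consider the problem
$$\text{find }p\in\mathcal C\text{ such that }\langle Qp,x-p\rangle\ge0,\quad\forall x\in\mathcal C.\tag{VIP}$$
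Put $A=Q+N_{\mathcal C}$. The solution set is $S=A^{-1}(0)$, and we write $\overline S$ for its closed convex hull. The *residual* of $x\in\mathcal C$ is $\operatorname{dist}(0,Ax)$.

Building on the method of Censor, Gibali and Reich [4], Tan and Li [16] studied the following scheme, in which the inertial factors $\alpha_n$ and the step sizes $\chi_n$ are adaptive.

> **Algorithm 1.1** (Algorithm 2.1 of [16], abridged)
>
> **Step 1.** $v_n=(1-\theta_n)(x_n+\alpha_n(x_n-x_{n-1}))$.
>
> **Step 2.** $d_n=Proj_{\mathcal C}(v_n-\chi_nQv_n)$.
>
> **Step 3.** $x_{n+1}=Proj_{T_n}(v_n-\phi\chi_nQd_n)$, where $T_n=\{x:\langle v_n-\chi_nQv_n-d_n,x-d_n\rangle\le0\}$.

Their main result [16, Theorem 2.5] gives strong convergence to the minimum-norm solution under the following hypothesis.

**(TL)** $S\neq\emptyset$, and $Q$ is pseudomonotone and $L$-Lipschitz on $\mathcal H$ and sequentially weakly continuous on $\mathcal C$.

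A weaker substitute for pseudomonotonicity is the *weak Minty inequality* of Diakonikolas, Daskalakis and Jordan [5] at a solution $p$:
$$\langle\xi,x-p\rangle\ge-\rho\|\xi\|^2,\quad\forall x\in\mathcal C,\ \xi\in Ax.\tag{1.1}$$
Pethick et al. [12] treated $\rho L<1/2$, and Fan, Li and Chen [7] reached about $0.63$ without constraints. Alacaoglu, Kim and Wright [1, Corollary 3.2] covered $\rho L<1$ with
$$\widetilde O\left(\frac{L^2D^2}{(1-\rho L)^3\varepsilon^2}\right)\tag{1.2}$$
evaluations, where $D$ bounds the initial distance to $p$. Pethick, Mavrothalassitis and Cevher [13] removed the logarithmic factor in $\varepsilon$ and showed that this range is tight for the relaxed proximal point method. Exact proximal iterations under weak Minty conditions are analyzed in [6]. These are the closest results we know, and they keep the parameter strictly below its critical value.

We show that the strict inequality can be replaced by a nonresonance condition, which is automatic both below the critical value and on bounded feasible sets.

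- Theorem 2.5 gives strong convergence to the minimum-norm solution under Conditions (C1)–(C5) below. The assumptions on the problem follow from (TL). They also allow non-Lipschitz hypomonotone operators and the critical case $\rho\sigma=1$.
- For Lipschitz operators, Theorem 2.6 bounds the complexity in terms of the nonresonance constant. On bounded sets, with $D$ also bounding the diameter, it gives $\widetilde O(L^2D^2/\varepsilon^2)$ uniformly for $\rho L\le1$. On arbitrary sets it lowers the exponent $3$ in (1.2) to $1$.
- Theorem 2.9 shows that, for $\rho=1/L$, Theorem 2.6 is optimal among deterministic methods up to logarithmic factors.

Several ingredients are borrowed. The outer step is that of [16] and goes back to Halpern [8]. Projecting onto a half-space built from inexact proximal steps is due to Solodov and Svaiter [15] and is used in [13]. We also use Tseng's method [17], Minty's parametrization [10], and the optimistic gradient recursion with two step sizes (see [2]). The lower bound uses the resisting oracle and zero-chain techniques of [11, 3]. The main new device is Phase II of Algorithm 2.2, which turns an abnormally large operator value into a separating half-space.

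The convergence proof relies on the following lemma.

**Lemma 1.1** ([14]). *Let $p_n\ge0$, $s_n\in\mathbb R$ and $\theta_n\in(0,1)$ satisfy $\sum\theta_n=\infty$ and $p_{n+1}\le(1-\theta_n)p_n+\theta_ns_n$. Suppose that $\limsup_ks_{n_k}\le0$ along every subsequence with $\liminf_k(p_{n_k+1}-p_{n_k})\ge0$. Then $p_n\to0$.*

## 2. Main results

### 2.1. A method for uniformly continuous operators

We work under the following conditions, in which $\rho>0$ is fixed.

**(C1)** $S\ne\emptyset$, and $Q$ is uniformly continuous on $\mathcal H$.

**(C2)** $I+\rho Q$ is monotone on $\mathcal C$, and (1.1) holds for every $p\in S$.

**(C3)** (Nonresonance.) There is $c>0$ with $\|x\|\le c(1+\|x+\rho\xi\|)$ for all $x\in\mathcal C$ and $\xi\in Ax$.

**(C4)** (Demiclosedness.) If $d_n\rightharpoonup z$, $\xi_n\in Ad_n$ and $\xi_n\to0$, then $z\in S$.

**(C5)** $\theta_n\in(0,1)$, $\theta_n\to0$, $\sum\theta_n=\infty$, $\epsilon_n>0$ and $\epsilon_n/\theta_n\to0$.

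Inequality (1.1) is affine in $p$, so it extends to $p\in\overline S$. By (C3), for each $p\in\overline S$ and $D>0$ there is $\Lambda\ge1$ with
$$\|x-p\|\le\Lambda\max\{D,\|x+\rho\xi-p\|\},\quad\forall x\in\mathcal C,\ \xi\in Ax.\tag{2.1}$$
Conversely, (2.1) for one choice of $p$ and $D$ implies (C3).

**Lemma 2.1.**

1. *If $\mathcal C$ is bounded, then (2.1) holds with $\Lambda=1$ whenever $D\ge\operatorname{diam}\mathcal C$.*
2. *If (C2) holds and $p\in S$ satisfies (1.1) with parameter $(1-\delta)\rho$, where $0<\delta\le1$, then (2.1) holds with $\Lambda=\sqrt{2/\delta}$ for every $D$.*
3. *(TL) implies (C1)–(C4) for every $\rho\in(0,1/L]$.*

*Proof.* Part 1 is clear. For part 2, put $y=x-p$ and $w=\rho\xi$. Monotonicity of $I+\rho A$ gives $\langle y+w,y\rangle\ge0$, and (1.1) gives $\langle y+w,w\rangle\ge\delta\|w\|^2$. Hence $\|y+w\|^2\ge\delta\|w\|^2$, and
$$\|y\|^2\le\|y+w\|^2+\|w\|^2\le(2/\delta)\|y+w\|^2.$$

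For part 3, pseudomonotonicity gives (1.1) with parameter $0$, so (C1)–(C3) hold. We check (C4) by a standard argument (cf. [18]). If $Qz=0$, then $z\in S$. Otherwise fix $y\in\mathcal C$ and put $y_t=y+tQz$ for $t>0$. Since $\langle Qd_n,y-d_n\rangle\ge\langle\xi_n,y-d_n\rangle\to0$, we have
$$\liminf_n\langle Qd_n,y_t-d_n\rangle\ge t\|Qz\|^2>0.$$
Pseudomonotonicity yields $\langle Qy_t,y_t-z\rangle\ge0$, and hence $\langle Qy,y-z\rangle\ge0$. Replace $y$ by $z+s(y-z)$, divide by $s$ and let $s\downarrow0$ to get $z\in S$. □

For continuous $Q$, Condition (C4) also holds if $\dim\mathcal H<\infty$, or if $\mathcal C=\mathcal H$ and $Q$ is sequentially weakly continuous.

The method maintains a number $\chi\ge\rho$ and an integer $m\ge1$, and sets
$$\beta=(100m)^{-2},\qquad\lambda=\chi/(2+\beta).\tag{2.2}$$
We call $(y,q)$ a *pair* if $q\in\lambda A(y-q)$. We always write $u=y+q$, with the same indices or primes. A finite family of pairs defines the *cut*
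$$T=\Big\{b\in\mathcal H:\sum_i\langle q_i,u_i+\beta q_i-b\rangle\ge0\Big\}.$$
Since $\chi\ge\rho$, (1.1) makes every summand nonnegative for $b\in\overline S$. Thus every cut contains $\overline S$, and it is a half-space or all of $\mathcal H$.

If $2\lambda\le\rho$, then $I+2\lambda A$ is monotone. For any two pairs this means
$$\|q-q'\|\le\|y-y'\|,\quad\text{equivalently}\quad2\langle q-q',u-u'\rangle\le\|u-u'\|^2.\tag{2.3}$$

The two subroutines below may raise a signal, REDUCE or DOUBLE. A signal ends all running subroutines and is handled by Algorithm 2.3.

> **Algorithm 2.1** (a pair $E(t,\eta)$ near $t$)
>
> **Initialization:** Put $Gx=x-t+\lambda Qx$, $s_0=t$ and $\tau_{-1}=1$. For $i=0,1,\dots$ do the following.
>
> **Step 1.** Compute
> $$c_i=Proj_{\mathcal C}(s_i-\tau_iGs_i),\qquad g_i=(s_i-c_i)/\tau_i+Gc_i-Gs_i,$$
> where $\tau_i$ is the first of $\tau_{i-1},\tau_{i-1}/2,\dots$ for which $\|g_i\|\le\eta$ or $\tau_i\|Gc_i-Gs_i\|\le\frac12\|c_i-s_i\|$.
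>
> **Step 2.** If $\|g_i\|\le\eta$, return $(t+g_i,\ t+g_i-c_i)$.
>
> **Step 3.** If $\tau_i\|g_i\|>7\|g_0\|e^{-i\tau_i/6}$, raise REDUCE. Otherwise put $s_{i+1}=s_i-\tau_ig_i$.

> **Algorithm 2.2** (a deep cut)
>
> **Initialization:** The input is a pair $(v,w)$ with $R=\|w\|>0$, and a number $D>0$. Put $\eta=\beta^2R$. Call a cut $T$ *deep* if $\operatorname{dist}(v,T)\ge R/20$. For $t\in\mathcal H$, let $B(t)$ be the pair obtained from $(v,w)$ by $\lceil\beta^{-1}\ln\beta^{-1}\rceil$ repetitions of
> $$(y,q)\leftarrow E(t-(1-\beta)q,\eta).$$
>
> **Phase I.** Put $z_0=v$ and $(y_0,q_0)=B(v)$. For $k=0,1,\dots$ apply the first rule that fits.
>
> (a) If $\|z_k-v\|\ge R/4$, form the cut of pairs $0,\dots,k-1$. Return it if it is deep, and raise REDUCE otherwise.
>
> (b) If $\|q_k\|>mR$, start Phase II from $(y_k,q_k)$.
>
> (c) If $k=1/\beta$, raise REDUCE.
>
> (d) Put $z_{k+1}=z_k-\beta q_k$ and $(y_{k+1},q_{k+1})=E(z_k-q_k,\eta)$.
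>
> **Phase II.** Relabel the starting pair as $(y_0,q_0)$. For $j=0,1,\dots$ put $r_j=\max\{\|u_j-v\|,\|q_j\|/m\}$ and apply the first rule that fits.
>
> (e) If the cut of the single pair $(y_j,q_j)$ is deep, return it.
>
> (f) Raise REDUCE unless
> $$r_j\ge(3/2)^jR\quad\text{and}\quad\|q_j\|\ge(m/2-3j)r_j.\tag{2.4}$$
>
> (g) If $r_j\ge D$ or $q_j=0$, raise DOUBLE.
>
> (h) Put $(y_{j+1},q_{j+1})=B(v-2r_jq_j/\|q_j\|)$.

> **Algorithm 2.3** (the main iteration)
>
> **Initialization:** Take $\alpha\ge0$, $D>0$, $\chi\ge\rho$, sequences as in (C5), and $x_0,x_1\in\mathcal H$.
>
> **Step 1.** Put $m=1$ and $t_n=(1-\theta_n)(x_n+\alpha_n(x_n-x_{n-1}))$, where $\alpha_n$ is the largest number in $[0,\alpha]$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$.
>
> **Step 2.** With $\beta,\lambda$ from (2.2), compute $(v_n,w_n)=E(t_n,\epsilon_n)$. If $\|w_n\|\le\epsilon_n$, put $T_n=\mathcal H$. Otherwise obtain $T_n$ from Algorithm 2.2 with input $(v_n,w_n)$ and $D$. After REDUCE, put $\chi:=2\lambda$ and repeat this step. After DOUBLE, put $m:=2m$ and repeat this step.
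>
> **Step 3.** Put $d_n=v_n-w_n$ and $x_{n+1}=Proj_{T_n}(v_n)$. Increase $n$ by one and return to Step 1.

**Lemma 2.2.** *Assume (C1) and (C2). Algorithm 2.1 stops. It either returns a pair $(y,q)$ with $\|y-t\|\le\eta$ or raises REDUCE, and the latter requires $2\lambda>\rho$. If $Q$ is $L$-Lipschitz, $\kappa=1+\lambda L$ and $p\in S$, it uses $O(\kappa\ln(2\kappa+\|t-p\|/\eta))$ evaluations of $Q$ and $Proj_{\mathcal C}$.*

*Proof.* Since $g_i\in Gc_i+N_{\mathcal C}(c_i)$, the output is a pair with the stated accuracy.

Uniform continuity on $\mathcal H$ gives $L'$ such that $\|Qx-Qy\|\le L'\|x-y\|+\eta/(6\lambda)$ for all $x,y$. In the Lipschitz case take $L'=L$. A trial step $\tau\le1/(4(1+\lambda L'))$ therefore satisfies
$$\tau\|Gc_i-Gs_i\|\le\tfrac14\|c_i-s_i\|+\tau\eta/6.$$
If it fails the second test of Step 1, then $\|c_i-s_i\|/\tau<2\eta/3$ and $\|Gc_i-Gs_i\|\le\eta/3$, so it passes the first test. Hence $\tau_i\ge\tau_*:=1/(8(1+\lambda L'))$.

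The algorithm continues beyond index $i$ only if $\tau_*\eta<7\|g_0\|e^{-i\tau_*/6}$, so it stops. At every index with $\|g_i\|>\eta$,
$$\tfrac12\|s_i-c_i\|\le\tau_i\|g_i\|\le\tfrac32\|s_i-c_i\|.\tag{2.5}$$
In the Lipschitz case, $p=Proj_{\mathcal C}(p-\tau_0\lambda Qp)$ gives $\|s_0-c_0\|\le(2+\lambda L)\|t-p\|$. This bounds $\|g_0\|$, and the evaluation count follows.

Now let $2\lambda\le\rho$. Then $G$ is continuous and $\frac12$-strongly monotone on $\mathcal C$, so its variational inequality has a solution $c^*$ [9, Chapter III]. Moreover $\langle g_i,c_i-c^*\rangle\ge\frac12\|c_i-c^*\|^2$. At every index with $\|g_i\|>\eta$ we get
$$\begin{aligned}\|s_i-\tau_ig_i-c^*\|^2&\le\|s_i-c^*\|^2-\tau_i\|c_i-c^*\|^2-\tfrac34\|s_i-c_i\|^2\\&\le(1-\tau_i/3)\|s_i-c^*\|^2.\end{aligned}$$
The first inequality and (2.5) give $\tau_i\|g_i\|\le\sqrt3\|s_i-c^*\|$. Also $\|s_0-c^*\|\le\|s_0-c_0\|+\|c_0-c^*\|\le4\|g_0\|$. Since $\tau_i$ is nonincreasing and $4\sqrt3<7$, REDUCE is not raised. □

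**Lemma 2.3.** *Assume (C1)–(C3) and $\chi\ge\rho$. Let $p\in\overline S$ and $\Lambda$ satisfy (2.1), and let $J$ be the least nonnegative integer with $(3/2)^JR\ge D$. Algorithm 2.2 stops after $O((J+1)m^2\ln(2m))$ calls of $E$. It raises DOUBLE only if*
$$m\le2\Lambda(2+\|v-p\|/D)+6J.\tag{2.6}$$

*Proof.* Phase I has at most $1/\beta$ steps, and rules (f) and (g) end Phase II at some $j\le J$. This gives the count.

Suppose that DOUBLE is raised, so that (2.4) holds. If $q_j=0$, then $m\le6J$. Otherwise $r_j\ge D$. Put $d=y_j-q_j$ and $\xi=q_j/\lambda\in Ad$. By (1.1),
$$\|d+\chi\xi-p\|^2-\|d+\rho\xi-p\|^2\ge2(\chi-\rho)\langle\xi,d+\rho\xi-p\rangle\ge0.$$
The point $d+\chi\xi=u_j+\beta q_j$ lies within $M:=2r_j+\|v-p\|$ of $p$. Since $M\ge D$, (2.1) gives $\|d-p\|\le\Lambda M$. Therefore $2\|q_j\|\le\|\chi\xi\|\le2\Lambda M$. Comparing this with (2.4) proves (2.6). □

The next lemma is the main step. Its constants do not involve any distance from the critical parameter.

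**Lemma 2.4.** *Assume (C1) and (C2). If $2\lambda\le\rho\le\chi$, then Algorithm 2.2 does not raise REDUCE.*

*Proof.* By Lemma 2.2, no call of $E$ raises a signal. Inequality (2.3) holds for all pairs. Put $\gamma=\beta m^2R^2=10^{-4}R^2$.

*Step 1: accuracy of $B$.* Along the repetitions that define $B(t)$, let $\omega=y+(1-\beta)q-t$. One repetition moves $y$ by at most $\|\omega\|+\eta$. By (2.3), the new $\omega$ has norm at most $(1-\beta)\|\omega\|+2\eta$. After $i$ repetitions,
$$\|\omega\|\le(1-\beta)^i(\|t-v\|+R)+2\beta R.\tag{2.7}$$
Consequently, $(y,q)=B(t)$ satisfies
$$\|u-t\|\le\beta(\|q\|+\|t-v\|+3R).\tag{2.8}$$

*Step 2: in Phase I, $u_i$ stays close to $z_i$.* Let $k$ be the last index of Phase I. Then $\beta k\le1$, and for $i<k$ we have $\|q_i\|\le mR$ and $\|z_i-v\|<R/4$. Put $f_0=u_0-v$ and $f_i=q_i-(1-\beta)q_{i-1}$ for $i\ge1$. Rule (d) and (2.3) give
$$\|u_i-z_i-f_i\|\le\eta,\qquad\|q_{i+1}-q_i\|\le\|u_i-z_i\|+\eta\le\|f_i\|+2\eta.$$
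We claim that
$$\|f_i\|^2\le\beta(\|q_i\|^2+R^2),\quad0\le i\le k.\tag{2.9}$$
For $i=0$ this follows from (2.8). Suppose it holds for some $i<k$. Then $\|f_i\|^2\le2\gamma$, and so $(\|f_i\|+2\eta)^2\le\|f_i\|^2+\beta^2R^2$. Expanding the squares gives
$$\begin{aligned}\|f_{i+1}\|^2-\beta\|q_{i+1}\|^2&=(1-\beta)\big(\|q_{i+1}-q_i\|^2-\beta\|q_i\|^2\big)\\&\le(1-\beta)(\beta+\beta^2)R^2\le\beta R^2.\end{aligned}$$
This proves (2.9). It follows that
$$\|u_i-z_i\|\le\frac{\max\{\|q_i\|,R\}}{50m},\quad0\le i\le k.\tag{2.10}$$

*Step 3: rules (a) and (c).* Let $k\ge1$. For every $b\in\mathcal H$, the recursion for $z_i$ gives
$$\|z_k-b\|^2=\|v-b\|^2-2\beta\sum_{i<k}\langle q_i,u_i+\beta q_i-b\rangle+\Gamma,\tag{2.11}$$
where
$$\Gamma=\beta\sum_{i<k}\big(2\langle q_i,u_i-z_i\rangle+3\beta\|q_i\|^2\big).$$
For $1\le i<k$, the number
$$2\langle q_i,f_i\rangle=\|q_i\|^2-(1-\beta)^2\|q_{i-1}\|^2+\|f_i\|^2$$
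differs from $\|q_i\|^2-\|q_{i-1}\|^2$ by at most $4\gamma$. By (2.8), $|2\langle q_0,f_0\rangle|\le8\gamma$. Also $2\eta\|q_i\|\le\gamma$ and $3\beta\|q_i\|^2\le3\gamma$ for $i<k$. Telescoping yields
$$|\Gamma|\le\gamma+8\beta\gamma+8\beta k\gamma\le R^2/1000.$$

Suppose that rule (a) applies and $b$ lies in its cut. Then (2.11) gives $\|z_k-b\|\le\|v-b\|+R/30$. Hence $R/4\le2\|v-b\|+R/30$, and the cut is deep.

Suppose that rule (c) applies, and take $b=v+w$. Expanding $\|q_i-w\|^2\le\|u_i-v-q_i\|^2$, which is (2.3), gives
$$-2\langle q_i,u_i-b\rangle\ge R^2-\|u_i-v\|^2.$$
By (2.10), $\|u_i-v\|\le0.27R$, so $-2\langle q_i,u_i+\beta q_i-b\rangle\ge0.9R^2$. Since $\beta k=1$, (2.11) gives $\|z_k-b\|^2>1.8R^2$. This contradicts $\|z_k-b\|<5R/4$. Thus rule (c) never applies.

*Step 4: Phase II.* Translate the points $y_j,u_j$ so that $v=0$. Put $a_j=\|q_j\|/r_j\le m$. Rule (b) and (2.10) show that $r_0=\|q_0\|/m>R$, so $a_0=m$.

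Consider one application of rule (h) with $r\ge R$, and mark the new pair by primes. Let $t=-2rq/\|q\|$ and $e=\|u'-t\|$. By (2.8),
$$e\le\beta m(r'+5r).$$
Since $r'\ge2r-e$, we get $r'\ge3r/2$. By induction, the first inequality of (2.4) holds.

Assume that neither of the two pairs gives a deep cut. We show that
$$a-a'\le3+\frac{mR}{20}\Big(\frac1r+\frac1{r'}\Big).\tag{2.12}$$
This is clear if $a'=m$. Otherwise $r'=\|u'\|\le2r+e$, which gives $r'\le3r$ and $e\le8\beta mr$. Then
$$-\langle q,u'\rangle\ge\|q\|(2r-e)\ge\|q\|(r'-2e)\ge arr'-r^2/500,$$
and $-\langle q',u\rangle\ge-a'rr'$. Because the cut of $(y,q)$ is not deep,
$$\langle q,u\rangle\ge-\frac R{20}\|q\|-\beta\|q\|^2\ge-\frac{mR}{20}r-10^{-4}r^2.$$
The same holds with primes. Insert these four estimates into $\langle q-q',u-u'\rangle\le\frac12(r+r')^2$, which follows from (2.3). We obtain
$$(a-a')rr'\le\tfrac12(r+r')^2+10^{-4}(r^2+r'^2)+\frac{r^2}{500}+\frac{mR}{20}(r+r').$$
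Since $3/2\le r'/r\le3$, the first three terms sum to at most $3rr'$. This proves (2.12).

When rule (f) is tested at index $j$, none of the pairs $0,\dots,j$ has given a deep cut. Sum (2.12) and use $\sum_i1/r_i\le3/R$. The result is $a_j\ge m-3j-0.3m$, so (2.4) holds. □

We can now prove the main theorem.

**Theorem 2.5.** *Assume (C1)–(C5). Then $S$ has a unique element $x^\dagger$ of minimum norm. For every initial $\chi\ge\rho$ and every $D>0$, Algorithm 2.3 is well defined and $x_n\to x^\dagger$ in norm.*

*Proof.* By Lemmas 2.2 and 2.4, REDUCE occurs only when $2\lambda>\rho$. Hence $\chi\ge\rho$ is preserved.

Fix $n$. Every call of Algorithm 2.2 has $R>\epsilon_n$ and $\|v-t_n\|\le\epsilon_n$, so (2.6) bounds $m$ during Step 2. Each REDUCE then multiplies $\chi$ by a factor bounded away from $1$. Since $\chi\ge\rho$, Step 2 is repeated only finitely often.

Let $x^\dagger=Proj_{\overline S}(0)$. We have $\overline S\subset T_n$, and $T_n$ is deep unless $\|w_n\|\le\epsilon_n$. Moreover $w_n/\lambda\in Ad_n$ and $\lambda\ge\rho/3$. Thus, for all $p\in\overline S$,
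$$\|x_{n+1}-p\|^2\le\|v_n-p\|^2-\|x_{n+1}-v_n\|^2,\tag{2.13}$$
$$\frac\rho3\operatorname{dist}(0,Ad_n)\le\|v_n-d_n\|\le20\|x_{n+1}-v_n\|+\epsilon_n.\tag{2.14}$$

Since $\|v_n-(1-\theta_n)x_n\|\le2\epsilon_n$, we can write
$$v_n-x^\dagger=(1-\theta_n)(x_n-x^\dagger)+\theta_nb_n,\qquad b_n\to-x^\dagger.$$
Put $p_n=\|x_n-x^\dagger\|^2$ and $s_n=2\langle b_n,v_n-x^\dagger\rangle$. By (2.13) and convexity,
$$p_{n+1}+\|x_{n+1}-v_n\|^2\le(1-\theta_n)p_n+\theta_n\|b_n\|^2.\tag{2.15}$$
In particular, $\{x_n\}$ and $\{v_n\}$ are bounded. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ also gives
$$p_{n+1}\le(1-\theta_n)p_n+\theta_ns_n.$$

Take a subsequence with $\liminf_k(p_{n_k+1}-p_{n_k})\ge0$. By (2.15), $\|x_{n_k+1}-v_{n_k}\|\to0$. By (2.14) and (C4), every weak cluster point $z$ of $\{v_{n_k}\}$ lies in $S$, and hence satisfies $\langle-x^\dagger,z-x^\dagger\rangle\le0$. Therefore $\limsup_ks_{n_k}\le0$, and Lemma 1.1 gives $x_n\to x^\dagger$.

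The preceding paragraph now applies to the whole sequence. Since $v_n\to x^\dagger$, it shows that $x^\dagger\in S$. As $x^\dagger$ is the unique element of least norm in $\overline S\supset S$, the proof is complete. □

Under (TL), any initial $\chi>0$ is admissible, because Lemma 2.1 applies with $\rho=\min\{\chi,1/L\}$. As in [16], no constant of the problem then needs to be known.

### 2.2. Complexity for Lipschitz continuous operators

**Theorem 2.6.** *Assume (C1)–(C3), and let $Q$ be $L$-Lipschitz. Let $p\in S$, $D\ge\|p\|$ and $\Lambda\ge1$ satisfy (2.1). Run Algorithm 2.3 with this $D$ and with*
$$\chi=\rho,\qquad x_0=x_1=0,\qquad\theta_n=\frac1{n+1},\qquad\epsilon_n=D\theta_n^2.$$
*For $0<\varepsilon\le D/\rho$, put $\ell=\ln(2+\rho L+\Lambda+D/(\rho\varepsilon))$. Then a point $d_n$ with residual at most $\varepsilon$ is produced within*
$$O\left((1+\rho L)\,\frac{D^2}{\rho^2\varepsilon^2}\,(\Lambda+\ell)^2\ell^3\right)$$
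*evaluations of $Q$ and $Proj_{\mathcal C}$. The implied constant is absolute.*

*Proof.* Here $2\lambda<\rho$, so REDUCE never occurs. Since $2\epsilon_n\le\theta_nD$, every trial value of $v_n$ satisfies
$$\|v_n-p\|\le(1-\theta_n)\|x_n-p\|+2\theta_nD.$$
By (2.13) and induction, $\|x_n-p\|\le2D$ and $\|v_n-p\|\le2D$. Moreover,
$$\|x_{n+1}-v_n\|^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+4\theta_nD^2.$$
Summed over $K\le n<2K$, the right side is at most $8D^2$. By (2.14), some $d_n$ with $n<2K$ has residual at most $174D/(\rho\sqrt K)$. It therefore suffices to take $K=\lceil(174D/(\rho\varepsilon))^2\rceil$.

Fix $n<2K$. In each call of Algorithm 2.2 we have $D/(4K^2)\le R\le2D$, where the upper bound is (2.3) for the pair $(p,0)$. Lemma 2.3 gives $J=O(\ell)$ and $m=O(\Lambda+\ell)$. Since $m$ runs through powers of two, iteration $n$ makes $O((\Lambda+\ell)^2\ell^2)$ calls of $E$.

It remains to bound the cost of one call. Every argument of $B$ is within $2D$ of $v$. By (2.7), each repetition inside $B$ moves $y$ by $O(D)$. The arguments of $E$ in rule (d) are within $(m+1)R$ of $v$. Hence $\|t-p\|/\eta$ is bounded by a fixed polynomial in $m$ and $K$ in every call of $E$. By Lemma 2.2, one call costs $O((1+\rho L)\ell)$ evaluations. Multiplying the three counts proves the theorem. □

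**Corollary 2.7.** *Let $Q$ be $L$-Lipschitz, let $p\in S$ with $\|p\|\le D$, and suppose that every solution satisfies (1.1) with a parameter $\rho_0\in[0,1/L]$. Use the parameters of Theorem 2.6 with $\rho=1/L$. Then residual $\varepsilon\in(0,LD]$ is reached within:*

1. *$\widetilde O(L^2D^2/\varepsilon^2)$ evaluations if $\operatorname{diam}\mathcal C\le D$, uniformly in $\rho_0\le1/L$;*
2. *$\widetilde O\big(L^2D^2/((1-\rho_0L)\varepsilon^2)\big)$ evaluations for arbitrary $\mathcal C$ if $\rho_0L<1$.*

*Here $\widetilde O$ hides powers of $\ell$. In either case, if (C4) holds, the same run converges strongly to $x^\dagger$.*

*Proof.* Combine Lemma 2.1 with Theorems 2.5 and 2.6. □

We next show that the factor $\Lambda^2$ is necessary.

**Lemma 2.8.** *Let $0<\delta\le1$, $a=\frac1{2\delta}-\frac14$ and $N\ge2$. There is a nonexpansive map $F:\mathbb R^N\to\mathbb R^N$ with the following properties.*

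1. *$F$ has exactly one zero $p$, and $0<\|p\|^2\le N+5a$.*
2. *$\langle Fx,x-p\rangle\ge-(1-\delta)\|Fx\|^2$ for all $x$.*
3. *If $x$ is supported on the first $k$ coordinates, where $0\le k<N$, then $Fx$ is supported on the first $k+1$.*
4. *If $x_N=0$, then $\|Fx\|^2\ge a/16$.*

*Proof.* Note that $a\ge1/4$. Let $g(t)=-\frac12\max\{0,\min\{t,1-t\}\}$. This function is $\frac12$-Lipschitz and satisfies $g(t)(t-1)\ge2g(t)^2$. For $z\in\mathbb R^N$, define
$$q_1=\sqrt a\,(z_1-1),\qquad q_k=a(z_k-z_{k-1})+g(z_k)\quad(2\le k\le N),$$
$$x_k=z_k-q_{k+1}\quad(k<N),\qquad x_N=(1+\sqrt a)z_N.$$
The map $z\mapsto x$ is bijective, since $z$ is recovered backwards from
$$(1+a)z_k=x_k+az_{k+1}+g(z_{k+1}).$$
Set $Fx=q$. The same recursion and $g(0)=0$ give property 3. Also, $q=0$ holds exactly when $z=(1,\dots,1)$. Thus $p=(1,\dots,1,1+\sqrt a)$, which gives property 1.

To prove nonexpansiveness, let hats denote differences between two points. Using $-2s(t-s)=s^2-t^2+(t-s)^2$, we obtain
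$$\begin{aligned}\|\hat x\|^2-\|\hat q\|^2&=\sum_{k<N}(\hat z_k^2-2\hat z_k\hat q_{k+1})+(1+\sqrt a)^2\hat z_N^2-a\hat z_1^2\\&\ge\|\hat z\|^2-\sum_{k<N}|\hat z_k||\hat z_{k+1}|\ge0.\end{aligned}$$

For property 2, put $s_k=z_k-1$ and $q_{N+1}=-\sqrt a\,s_N$. Then $x_k-p_k=s_k-q_{k+1}$ for all $k\le N$. With $\|q\|^2=\sum_{k\le N}q_k^2$, we have
$$\sum_{k\le N}q_kq_{k+1}\le\|q\|^2+\frac a2(s_N^2-s_1^2),$$
$$\sum_{k\le N}q_ks_k\ge\frac{q_1^2}{\sqrt a}+\frac a2(s_N^2-s_1^2)+\sum_{k=2}^N\Big(\frac a2(s_k-s_{k-1})^2+2g(z_k)^2\Big).$$
By the Cauchy–Schwarz inequality, the $k$-th term of the last sum is at least $q_k^2/(2a+\frac12)=\delta q_k^2$. Also $1/\sqrt a\ge\delta$. Subtracting the two displays proves property 2.

Finally, let $x_N=0$, so that $z_N=0$. If $z_1\le3/4$, then $q_1^2\ge a/16$. Otherwise let $j$ be the first index with $z_j\le1/4$, let $i<j$ be the last earlier index with $z_i\ge3/4$, and put $n=j-i$. Since $g\le0$ everywhere and $g\le-1/8$ on $[1/4,3/4]$,
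$$\sqrt n\,\|q\|\ge-\sum_{k=i+1}^jq_k\ge\frac{4a+n-1}8\ge\frac{\max\{4a,n\}}8\ge\frac{\sqrt{an}}4.$$
This is property 4. □

A *deterministic method* chooses points $x^1,x^2,\dots$, each as an arbitrary function of the values of $Q$ at the earlier points. Its outputs are counted among these points.

**Theorem 2.9.** *Let $\mathcal C=\mathcal H$ be infinite-dimensional, and let $L,D>0$, $\Lambda\ge\sqrt2$ and $0<\varepsilon\le LD/16$. For every deterministic method there is an $L$-Lipschitz operator $Q$ such that:*

1. *(C1)–(C4) hold with $\rho=1/L$, $\|x^\dagger\|=D$, and (2.1) holds at $x^\dagger$;*
2. *every solution satisfies (1.1) with parameter $(1-2/\Lambda^2)/L$;*
3. *$\|Qx^t\|>\varepsilon$ for all $t\le\Lambda^2L^2D^2/(256\varepsilon^2)$.*

*Proof.* Put $K=LD/\varepsilon$, $\delta=2/\Lambda^2$ and $N=\lfloor\Lambda^2K^2/256\rfloor\ge2$. Take $F$ and $p$ from Lemma 2.8, and put $h=D/\|p\|$. For orthonormal vectors $e_1,\dots,e_N$, define $Uz=\sum z_ke_k$ and
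$$Qx=Lh\,UF(U^*x/h).$$
This operator is $L$-Lipschitz and sequentially weakly continuous. Its solution set is $\{x:U^*x=hp\}$. Lemmas 2.8 and 2.1 give assertions 1 and 2.

Choose the vectors while the method runs. Once $x^t$ is known, choose a unit vector $e_t$ orthogonal to $x^1,\dots,x^t$ and $e_1,\dots,e_{t-1}$. Then $U^*x^t$ is supported on the first $t-1$ coordinates. By property 3 of Lemma 2.8, $Qx^t$ depends only on $e_1,\dots,e_t$, so the construction is consistent.

Property 4 gives $\|Qx^t\|\ge LD\sqrt a/(4\|p\|)$ for $t\le N$. Since $a\ge\Lambda^2/8$ and $K\ge16$,
$$\|p\|^2\le aK^2/32+5a<aK^2/16.$$
Assertion 3 follows. □

**Remark 2.10.** Assertion 2 shows that the dependence on $1-\rho_0L$ in Corollary 2.7 is also optimal for deterministic methods, up to logarithms. We do not claim optimality of the logarithms, or of the factor $1+\rho L$ when $\rho L$ is large. The complexity bounds concern the residual, not $\|x_n-x^\dagger\|$.

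Theorem 2.5 covers every problem treated in [16, Theorems 2.5 and 2.9]. It does not cover the problems of [16, Theorems 2.15 and 2.16] whose operators fail to be hypomonotone. One iteration of Algorithm 2.3 costs much more than one of Algorithm 1.1, and its constants were chosen to keep the proofs short.

## 3. Examples

We give two analytic examples and report no numerical tests.

**Example 3.1** (a critical problem). Let $\mathcal C=\mathcal H=\mathbb C\times\mathbb R$, viewed as a real space, and let
$$Q(z,t)=(\zeta z,f(t)),\qquad\zeta=\frac{-1+i}2,\qquad f(t)=\min\{t,\max\{4-t,1\}\}.$$
Then $L=1$ and $S=\{0\}$. Since
$$\langle Q(z,t),(z,t)\rangle=-|\zeta z|^2+tf(t)\quad\text{and}\quad tf(t)\ge0,$$
inequality (1.1) holds exactly when $\rho\ge1$. Since $f'=-1$ on $(2,3)$, the operator $I+\rho Q$ is monotone exactly when $\rho\le1$. Also $\|x\|\le\sqrt2\|x+Qx\|$. Hence Theorems 2.5 and 2.6 apply with $\rho=1$ and $\Lambda=\sqrt2$.

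This problem lies outside the range $\rho L<1$ of [1, 13], and its resolvent $(I+Q)^{-1}$ is multivalued. Steps 2 and 3 of Algorithm 1.1 multiply the first component by $1-\phi\chi_n\zeta+\phi\chi_n^2\zeta^2$. This number has real part $1+\phi\chi_n/2>1$, so those steps expand that component for all positive step sizes.

**Example 3.2** (Condition (C3) cannot be omitted). Let $\mathcal C=\mathcal H=\mathbb R\times\mathcal H_0$, with $\mathcal H_0$ nonseparable. For a unit vector $e\in\mathcal H_0$, put
$$Q_e(s,y)=\big(\max\{|s|,\min\{1,|\langle y,e\rangle-1|\}\},\,0\big).$$
This operator is nonexpansive and sequentially weakly continuous, and $S=\{(0,y):\langle y,e\rangle=1\}$. Its first component is at least $|s|$. Hence (C1), (C2) and (C4) hold with $\rho=1$.

Run any deterministic method on the operator $(s,y)\mapsto(\max\{|s|,1\},0)$. Choose $e$ orthogonal to the second components of the countably many points it produces. The method produces the same points on $Q_e$, and they all have distance at least $1$ from $S$. Thus, without (C3), no deterministic method can have the convergence property of Theorem 2.5 in every Hilbert space.

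## 4. Conclusions

Strong convergence to the minimum-norm solution extends from the pseudomonotone problems of [16, Theorem 2.5] to uniformly continuous hypomonotone problems with weak Minty solutions. The critical parameter is included, provided nonresonance and demiclosedness hold. For $L$-Lipschitz problems with $\rho=1/L$, the deterministic complexity of reaching residual $\varepsilon\le LD/16$ is $\Lambda^2L^2D^2/\varepsilon^2$ up to logarithmic factors, for every $\Lambda\ge\sqrt2$. The exact logarithmic factors and the corresponding lower bound for randomized methods are not determined here.

## References

[1] A. Alacaoglu, D. Kim and S. J. Wright, Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity, *ICML*, 2024; arXiv:2402.05071.

[2] A. Böhm, Solving nonconvex-nonconcave min-max problems exhibiting weak Minty solutions, arXiv:2201.12247.

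[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, **184** (2020), 71–120.

[4] Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.*, **148** (2011), 318–335.

[5] J. Diakonikolas, C. Daskalakis and M. I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, *AISTATS*, 2021.

[6] B. Evens, P. Pas, P. Latafat and P. Patrinos, Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity, arXiv:2305.03605.

[7] Y. Fan, Y. Li and B. Chen, Weaker MVI condition: Extragradient methods with multi-step exploration, *ICLR*, 2024.

[8] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.

[9] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.

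[10] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341–346.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] T. Pethick, P. Latafat, P. Patrinos, O. Fercoq and V. Cevher, Escaping limit cycles: Global convergence for constrained nonconvex-nonconcave minimax problems, *ICLR*, 2022; arXiv:2302.09831.

[13] T. Pethick, I. Mavrothalassitis and V. Cevher, Efficient interpolation between extragradient and proximal methods for weak MVIs, *ICLR*, 2025.

[14] S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, **75** (2012), 742–750.

[15] M. V. Solodov and B. F. Svaiter, A hybrid projection-proximal point algorithm, *J. Convex Anal.*, **6** (1999), 59–70.

[16] B. Tan and S. Li, Adaptive inertial subgradient extragradient methods for finding minimum-norm solutions of pseudomonotone variational inequalities, *J. Ind. Manag. Optim.* (2023), doi:10.3934/jimo.2023012.

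[17] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38** (2000), 431–446.

[18] P. T. Vuong, On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities, *J. Optim. Theory Appl.*, **176** (2018), 399–409.
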